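\documentclass[conference,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}

\newcommand{\calA}{{\mathcal A}}
\newcommand{\calE}{{\mathcal E}}
\newcommand{\calF}{{\mathcal F}}
\newcommand{\Ahat}{\widehat{\mathcal A}}
\newcommand{\fhat}{\widehat f}
\newcommand{\Lhat}{\widehat L}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\mmse}{\mathrm{mmse}}
\newcommand{\done}{\hfill$\blacksquare$}

\newtheorem{Assumption}{Assumption}
\newtheorem{Proposition}{Proposition}
\newtheorem{Theorem}{Theorem}
\newtheorem{Corollary}{Corollary}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Sharp Generalization Rates for Federated Learning\\ on a Depth--Width Grid of Submodels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
ScalableFL (Nitta et al., 2023) chooses a client's depth from its image size and its width from its number of categories.
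Its generalization bound has a leading term that need not grow with the number of clients, but it covers only submodels ordered in a single chain.
We determine how far such a bound extends when depth and width vary independently.
Consider $M$ equally sized clients on a square dyadic grid, each choosing among $N$ bounded predictors, with neighboring submodels within $L^2$-distance $M^{-1/2}$ on the data of all larger clients.
For bounded Lipschitz losses, $N\ge M^{50}$ and a total sample size $n\ge M^2\log N$, the worst-case expected generalization gap has order $\Psi\sqrt{\log N/n}$.
Here $\Psi=1$ if the clients share an input distribution, $\Psi\asymp(\log M)^{1/4}$ if it may depend on the image size, and $\Psi\asymp(\log M)^{1/2}$ if it is arbitrary.
The minimax excess risk has the same order, so no training method avoids these factors.
\end{abstract}

\section{Introduction}
In model-heterogeneous federated learning, each client trains a part of one global network \cite{HeteroFL}.
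ScalableFL \cite{Nitta} selects this part along two axes.
The image size determines the depth, and the number of categories determines the width.
Output and normalization layers remain private.

Nitta et al.\ support this design with a theorem on a chain of $M$ submodels, in which consecutive members differ by at most $\hat r_j$ on the data of the larger clients.
If $\sum_j\hat r_j=O(1)$ and each local class has covering number $N$, they evaluate the leading term as $\sqrt{\log N/n}$ up to logarithmic factors.
Separate training gives $\sqrt{M\log N/n}$.

However, a deep narrow submodel and a shallow wide one are incomparable.
The design rule therefore produces a grid of submodels, and a chain is only a special case.
Applying the chain bound to each row of a square grid loses a factor $M^{1/4}$.
Moreover, clients with different image sizes have different input distributions, so they measure discrepancy in different norms.
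We ask whether a leading term free of $M$ is still possible, and find that the answer depends on these norms.

Our contributions are the following. They concern equally sized clients, $N$ bounded predictors and bounded Lipschitz losses.
\begin{itemize}
\item We construct examples in which every learning algorithm loses a factor $(\log M)^{1/4}$ when the input distribution depends on one axis, and $(\log M)^{1/2}$ when it depends on both. This happens although the discrepancies sum to $O(1)$ along every chain. The examples are stated for $N\ge M^{50}$ and $n\ge M^2\log N$.
\item We prove a high-probability upper bound that matches these examples up to universal constants. In the same range, a common input distribution gives the rate $\sqrt{\log N/n}$ with no logarithmic loss.
\item Both results follow from one formula, which also covers larger discrepancies and input distributions that are constant on dyadic tiles.
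\end{itemize}

\section{Related Works}
\paragraph{Bounds for Submodels}
The closest work is \cite{Nitta}, whose analysis is related to the compression bound of \cite{Suzuki}.
We take the discrepancy hypothesis from \cite{Nitta}, but do not use its theorem.
That paper gives no lower bound.

\paragraph{Tasks on a Graph}
Graph-regularized linear and kernel predictors are analyzed in \cite{Maurer,Yousefi} through the inverse graph Laplacian.
On the planar grid its trace has order $M\log M$, which puts a factor $\sqrt{\log M}$ in the global Rademacher bound.
Parametric federated estimation on a graph is studied in \cite{Wang}, and minimax rates for convex problems with a common center in \cite{Chen}.
Our class of predictors has no linear or convex structure.
The standard tool for such a class is Dudley's integral.
On our grid the entropy at scale $\epsilon$ is $O(\epsilon^{-2}\log N)$, so this tool loses a factor $\log M$.

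\paragraph{Planar Matching}
Scalar Lipschitz functions on the square underlie the theorem of Ajtai, Koml\'os and Tusn\'ady \cite{AKT}.
The idea of adding small tents at many scales comes from that literature.
Cells of aspect ratio $\sqrt{\log}$ appear in the $\log^{3/4}$ matching bounds \cite{Shor,LeightonShor}.
Our construction adds a second mechanism.
When the input reveals a client's position along an axis, a step along that axis needs to change only one scale on each client's data.

\paragraph{Information and Gaussian Width}
Chaining with mutual information appears in \cite{Asadi}.
Liu \cite{Liu} characterized Gaussian width by a rate-distortion integral, and Zadik \cite{Zadik} related it to the integrated minimum mean-square error; see also \cite{IEC}.
Our Lemma~\ref{lem:width} is a discrete version of one direction of these results and is not new.
Our contribution to the upper bound is the estimate of this error on the grid, in which all scales share one budget of $\log N$ per submodel.

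Table~\ref{tab:comparison} summarizes the comparison.

\begin{table}[ht]
\centering
\caption{Factor multiplying $\sqrt{\log N/n}$ for discrepancy $M^{-1/2}$, $N\ge M^{50}$ and $n\ge M^2\log N$.}
\label{tab:comparison}
\begin{tabular}{l|ccc}
\hline
Input distribution & Common & Depends on image size & Arbitrary\\
\hline
Separate training & $M^{1/2}$ & $M^{1/2}$ & $M^{1/2}$\\
\cite{Nitta} on each row, up to logarithms & $M^{1/4}$ & $M^{1/4}$ & $M^{1/4}$\\
Dudley's integral & $\log M$ & $\log M$ & $\log M$\\
\hline
This paper, upper and lower bounds & $1$ & $(\log M)^{1/4}$ & $(\log M)^{1/2}$\\
\hline
\end{tabular}
\end{table}

\section{Methods}
We first set up the grid and then describe the example behind the lower bound.
Throughout, $c,C>0$ are universal constants, $\log$ is the natural logarithm, $|\cdot|$ is the Euclidean norm on vectors, and $[k]=\{1,\dots,k\}$.
A \emph{dyadic interval} of length $a\in\{1,2,4,\dots\}$ is a set $\{ia+1,\dots,(i+1)a\}$ with $i$ an integer.

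\subsection{Clients on a Depth--Width Grid}
Let $k\ge2$ be a power of two, $V=[k]^2$ and $M=k^2$.
For $v=(v_1,v_2)\in V$, the first coordinate indexes image size (depth) and the second indexes the number of categories (width).
We order $V$ coordinatewise.
An \emph{edge} is a pair $(u,u')$ with $u'-u\in\{(1,0),(0,1)\}$.

Client $v$ holds $m$ samples $z_i^{(v)}=(x_i^{(v)},y_i^{(v)})$ from a distribution $P_v$.
All $n=mM$ samples are independent.
Let $\calF$ be a class of real-valued predictors.
For a family $f=(f^{(v)})_{v\in V}$ and a loss $\ell$, put
$$
\Lhat(f)=\frac1n\sum_{v\in V}\sum_{i=1}^m\ell(f^{(v)},z_i^{(v)}),\qquad
L(f)=\frac1M\sum_{v\in V}\EE_{z\sim P_v}\,\ell(f^{(v)},z).
$$
We allow all families in $\calF^V$.
This includes nested local classes $\calF_v\subset\calF$ and private layers.

\paragraph{Discrepancy}
Write $\|h\|_v^2=\EE_{P_v}h(x)^2$ and $\|h\|_{v,m}^2=\frac1m\sum_i h(x_i^{(v)})^2$. Define
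$$
\Ahat(r)=\big\{f\in\calF^V:\ \|f^{(u')}-f^{(u)}\|_{w,m}\le r\ \text{ for every edge $(u,u')$ and every } w\ge u'\big\}.
$$
Define $\calA(r)$ in the same way with $\|\cdot\|_w$.
The condition $f\in\Ahat(r)$ is the grid version of the hypothesis of \cite{Nitta}, in the per-client form written in its Appendix~C.
At $r=1/k$, the radii sum to at most $2$ along every increasing path.

\paragraph{Tiles}
Fix powers of two $b_1,b_2\in[k]$.
A \emph{band} of axis $t\in\{1,2\}$ is a dyadic interval of length $b_t$ in $[k]$, and a \emph{tile} is a product of one band from each axis.
Clients in one tile will share an input distribution. Set
\begin{equation}\label{eq:Psi}
\Lambda_t(r)=1+\max\Big\{0,\log_2\frac1{rb_t}\Big\},\qquad
\Psi(r)=\max\Big\{\min_t\Lambda_t(r)^{1/2},\ \max_t\Lambda_t(r)^{1/4}\Big\}.
\end{equation}
The function $\Psi$ is nonincreasing and at least $1$.

\subsection{Design of the Hard Instance}\label{sec:design}
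Suppose that
\begin{equation}\label{eq:range}
r\in\{1,\tfrac12,\tfrac14,\dots,\tfrac1k\},\qquad N\ge M^{50},\qquad m\ge r^{-2}\log N .
\end{equation}

\paragraph{Exposed Axes}
We choose a set $J$ of axes along which the input reveals the client's band, and a base length $b$.
If $\Psi(r)=1$, take $J=\emptyset$ and $b=1$.
Otherwise, if the first term attains the maximum in \eqref{eq:Psi}, take $J=\{1,2\}$ and $b=\max(b_1,b_2)$.
In the remaining case take $J=\{t\}$ and $b=b_t$, where $b_t=\min(b_1,b_2)$.
In all cases $rb\le1$ and
$$
\Psi(r)=\Lambda^{|J|/4},\qquad\text{where }\Lambda=1+\log_2\frac1{rb}.
$$

\paragraph{Levels}
Let $\lambda\ge1$ be the largest power of two with $\lambda^2+\log_2\lambda\le\Lambda$. Put
$$
q=\lambda^2,\qquad d=\Big\lfloor\frac{\log_2N}{50q}\Big\rfloor,\qquad
A_j=\frac{2^{1-j}}r,\qquad a_j=\frac{A_j}\lambda\qquad(j\in[q]).
$$
The lengths $a_j,A_j$ are powers of two, and
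\begin{equation}\label{eq:params}
b\le a_j\le A_j\le k,\qquad \Lambda\le5\lambda^2,\qquad d\ge1,\qquad \frac{\log N}{100}\le qd\le\log N .
\end{equation}
The second claim holds because maximality gives $\Lambda<4\lambda^2+\log_2\lambda+1$.
The last two follow from $q\le1+\log_2k\le\log_2M$ and $N\ge M^{50}$.

\paragraph{Inputs}
An input is $x=(j,\xi,(c_t)_{t\in J})\in[q]\times[d]\times[k]^J$.
At client $v$, the pair $(j,\xi)$ is uniform, and $c_t$ is the left endpoint of the band of axis $t$ containing $v_t$.

\paragraph{Submodels}
For any $v$ and any input $x$, each axis $t$ supplies a dyadic interval $I_t$ and a weight $\theta_t\in[0,1]$:
\begin{align*}
t\in J:&\quad I_t\ni c_t\text{ has length }a_j, &\theta_t&=\min\{1,(2-|v_t-c_t|/a_j)_+\},\\
t\notin J:&\quad I_t\ni v_t\text{ has length }A_j, &\theta_t&=\mathrm{dist}(v_t,\mathbb Z\setminus I_t)/A_j .
\end{align*}
Let $\sigma$ assign a sign to each possible index $(j,\xi,I_1,I_2)$, and define
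\begin{equation}\label{eq:fsigma}
f_\sigma^{(v)}(x)=\frac{rA_j}2\,\theta_1\theta_2\,\sigma(j,\xi,I_1,I_2).
\end{equation}
The class $\calF$ consists of $0$ and all the functions $f_\sigma^{(v)}$.

\paragraph{Labels}
Put
$$
\nu_j=\frac{mA_j^2}{\lambda^{|J|}qd},\qquad \epsilon_j=\frac1{4\sqrt{\nu_j}} .
$$
Since $A_j\ge\lambda$ and $m\ge qd$, we have $\nu_j\ge1$ and $\epsilon_j\le1/4$.
Under $P_v^\sigma$, the label is $f_\sigma^{(v)}(x)$ with probability $(1+\epsilon_j)/2$ and $-f_\sigma^{(v)}(x)$ otherwise.
The loss is $\ell(h,(x,y))=|h(x)-y|$.

\section{Theoretical Analysis}
We work under the following conditions.

\begin{Assumption}[Loss]\label{ass:loss}
For all $h,h'\in\calF$ and $z=(x,y)$, we have $0\le\ell(h,z)\le2$ and $|\ell(h,z)-\ell(h',z)|\le|h(x)-h'(x)|$.
\end{Assumption}

\begin{Assumption}[Predictors]\label{ass:class}
The class $\calF$ is nonempty and has at most $N$ elements, where $N\ge2$. Each satisfies $\|h\|_\infty\le1$.
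\end{Assumption}

\begin{Assumption}[Input distributions]\label{ass:tiles}
Clients in the same tile have the same distribution of $x$.
\end{Assumption}

Assumption~\ref{ass:tiles} places no restriction on labels, and it is vacuous for $b_1=b_2=1$.

\begin{Theorem}[Upper bound]\label{thm:upper}
Let Assumptions \ref{ass:loss}--\ref{ass:tiles} hold. For $r\ge1/k$ and $\tau>0$, put
$\dot r^2=2r^2+8(\log(2MN^2)+\tau)/m$.
With probability at least $1-3e^{-\tau}$,
$$
\max_{f\in\Ahat(r)}|L(f)-\Lhat(f)|\le C\,\dot r\,\Psi(r)\sqrt{\frac{\log N}m}+\sqrt{\frac{2\tau}n}.
$$
\end{Theorem}

\begin{Theorem}[Lower bound]\label{thm:lower}
Assume \eqref{eq:range} and put
$$
R=r\,\Psi(r)\sqrt{\frac{\log N}m}.
$$
For every $\sigma$, the instance of Section~\ref{sec:design} satisfies Assumptions \ref{ass:loss}--\ref{ass:tiles}, and $f_\sigma$ is Bayes optimal and belongs to $\calA(r)$. Moreover:
\begin{itemize}
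\item[(i)] Every learning algorithm has $\EE L(\fhat)-L(f_\sigma)\ge cR$ for some $\sigma$. The algorithm may be randomized, pool all data, and output predictors outside $\calF$.
\item[(ii)] There is a training rule whose output always lies in $\Ahat(r)$ and for which $\EE[L(\fhat)-\Lhat(\fhat)]\ge cR$ for some $\sigma$.
\end{itemize}
\end{Theorem}

\begin{Corollary}[Exact order]\label{cor:rate}
Assume \eqref{eq:range}. With suprema taken subject to Assumptions \ref{ass:loss}--\ref{ass:tiles},
$$
\sup_{\calF,\ell,(P_v)}\EE\max_{f\in\Ahat(r)}|L(f)-\Lhat(f)|
\ \asymp\ R\ \asymp\
\sup_{\calF,\ell}\ \inf_{\fhat}\ \sup_{(P_v)}\Big(\EE L(\fhat)-\min_{f\in\calA(r)}L(f)\Big),
$$
with universal constants. Minimizing $\Lhat$ over $\Ahat(5r)$ attains the order of the right-hand side.
\end{Corollary}

At $r=1/k$ we have $R=\Psi(1/k)\sqrt{\log N/n}$.
The choices $(b_1,b_2)=(k,k)$, $(1,k)$ and $(1,1)$ give the last row of Table~\ref{tab:comparison}.
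More generally, $G$ bands along the image-size axis, each with its own input distribution, cost a factor $(1+\log_2G)^{1/4}$.
The condition on $m$ in \eqref{eq:range} makes $\dot r$ comparable to $r$ for fixed $\tau$.
The condition on $N$ asks for $50\log_2M$ bits of capacity per predictor.

The core of Theorem~\ref{thm:upper} is a bound on a Gaussian width.
Choose linear maps $\iota_v:\mathrm{span}\,\calF\to\RR^N$ with $|\iota_vh|=\|h\|_v$, using the same map throughout each tile.
Let $g_v$, $v\in V$, be independent standard Gaussian vectors in $\RR^N$.

\begin{Proposition}\label{prop:width}
Under Assumptions \ref{ass:class} and \ref{ass:tiles}, for every $\rho\ge1/k$,
$$
W(\rho):=\EE\max_{f\in\calA(\rho)}\sum_{v\in V}\langle g_v,\iota_vf^{(v)}\rangle\le CM\rho\,\Psi(\rho)\sqrt{\log N}.
$$
\end{Proposition}

For example, let $\calF$ consist of the constants in $[-1,1]\cap k^{-1}\mathbb Z$, and let $b_1=b_2=k$.
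Then $W(1/k)\le Ck\sqrt{\log k}$, a Gaussian lattice form of the upper bound in \cite{AKT}.
One might expect a general class to pay the product of this planar logarithm and $\sqrt{\log N}$.
Proposition~\ref{prop:width} shows that under a common norm it pays only $\sqrt{\log N}$.

The exponents have an informal explanation.
There are about $\log k$ spatial scales.
Along an axis with a fixed norm, these scales are orthogonal and must share the allowed discrepancy.
Along an exposed axis, each scale can use all of it, so cells can be shorter by a factor $\sqrt{\log k}$.
The estimation error is inversely proportional to the square root of the cell area.
Each exposed axis therefore costs $(\log k)^{1/4}$.

Theorem~\ref{thm:upper} also applies to an infinite class that has an $\epsilon$-net of $N$ of its members in the supremum norm.
Rounding each predictor replaces $r$ by $r+2\epsilon$ and adds $2\epsilon$ to the bound.
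As for scope, weight sharing enters our model only through the discrepancy condition.
The predictors \eqref{eq:fsigma} are private linear heads, drawn from a finite codebook, on a shared one-hot feature map.
They limit what discrepancy and class size can guarantee, and do not give a lower bound for the particular convolutional networks trained in \cite{Nitta}.

\section{Conclusions}
In the range \eqref{eq:range}, we determined the worst-case generalization gap and the minimax excess risk on a depth--width grid up to universal constants.
At discrepancy $M^{-1/2}$, the rate $\sqrt{\log N/n}$ extends from a chain to the grid if the clients share an input distribution.
Each axis along which that distribution varies freely costs a factor of order $(\log M)^{1/4}$.
Unequal client sizes, and sharp rates for $m<r^{-2}\log N$ or small $N$, are not settled here.

\begin{thebibliography}{99}
\bibitem{Nitta} S. Nitta, T. Suzuki, A. Rodr\'iguez Mulet, A. Yaguchi, and R. Hirai, ``Scalable federated learning for clients with different input image sizes and numbers of output categories,'' arXiv:2311.08716, 2023.
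\bibitem{HeteroFL} E. Diao, J. Ding, and V. Tarokh, ``HeteroFL: Computation and communication efficient federated learning for heterogeneous clients,'' in \emph{ICLR}, 2021.
\bibitem{Suzuki} T. Suzuki, H. Abe, and T. Nishimura, ``Compression based bound for non-compressed network: Unified generalization error analysis of large compressible deep neural network,'' in \emph{ICLR}, 2020.
\bibitem{Maurer} A. Maurer, ``The Rademacher complexity of linear transformation classes,'' in \emph{COLT}, 2006.
\bibitem{Yousefi} N. Yousefi, Y. Lei, M. Kloft, M. Mollaghasemi, and G. C. Anagnostopoulos, ``Local Rademacher complexity-based learning guarantees for multi-task learning,'' \emph{JMLR}, vol. 19, no. 38, 2018.
\bibitem{Wang} H. Wang, X. Zhao, and W. Lin, ``Heterogeneous federated learning on a graph,'' arXiv:2209.08737, 2022.
\bibitem{Chen} S. Chen, Q. Zheng, Q. Long, and W. J. Su, ``Minimax estimation for personalized federated learning: An alternative between FedAvg and local training?'' arXiv:2103.01901, 2021.
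\bibitem{AKT} M. Ajtai, J. Koml\'os, and G. Tusn\'ady, ``On optimal matchings,'' \emph{Combinatorica}, vol. 4, 1984.
\bibitem{Shor} P. W. Shor, ``The average-case analysis of some on-line algorithms for bin packing,'' \emph{Combinatorica}, vol. 6, 1986.
\bibitem{LeightonShor} T. Leighton and P. Shor, ``Tight bounds for minimax grid matching with applications to the average case analysis of algorithms,'' \emph{Combinatorica}, vol. 9, 1989.
\bibitem{Asadi} A. R. Asadi, E. Abbe, and S. Verd\'u, ``Chaining mutual information and tightening generalization bounds,'' in \emph{NeurIPS}, 2018.
\bibitem{Liu} J. Liu, ``Simple and sharp generalization bounds via lifting,'' arXiv:2508.18682, 2025.
\bibitem{Zadik} I. Zadik, ``A Bayesian proof and interpretation of Talagrand's majorizing measure theorem,'' arXiv:2605.30321, 2026.
\bibitem{IEC} ``Information, estimation and the sub-Gaussian comparison theorem,'' arXiv:2612.31552, 2026.
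\bibitem{Tsybakov} A. B. Tsybakov, \emph{Introduction to Nonparametric Estimation}. Springer, 2009.
\bibitem{Vershynin} R. Vershynin, \emph{High-Dimensional Probability}. Cambridge University Press, 2018.
\bibitem{GSV} D. Guo, S. Shamai, and S. Verd\'u, ``Mutual information and minimum mean-square error in Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 51, no. 4, 2005.
\end{thebibliography}

\clearpage
\section*{Appendix A: Proof of the Lower Bound}
We prove Theorem~\ref{thm:lower} in four steps.

\emph{Step 1: the assumptions.}
Since $rA_j\le1$, predictions and labels lie in $[-\frac12,\frac12]$, so Assumption~\ref{ass:loss} holds.
Assumption~\ref{ass:tiles} holds by the definition of the inputs.
To count the functions, fix $v,j,\xi$.
For $t\notin J$, the interval $I_t$ is determined.
For $t\in J$, the weight $\theta_t$ vanishes unless $|c_t-v_t|<2a_j$, which leaves at most five intervals $I_t$.
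Thus $f_\sigma^{(v)}$ depends on at most $25qd$ signs, and
$$
|\calF|\le1+M2^{25qd}\le1+M\sqrt N\le N.
$$

\emph{Step 2: discrepancies.}
Consider an edge along an axis $t\notin J$, and any input.
If both endpoints have the same interval $I_t$, then only $\theta_t$ changes, by at most $1/A_j$.
Otherwise $\theta_t=1/A_j$ at both endpoints.
In either case \eqref{eq:fsigma} changes by at most $r$.

Now consider an edge along $t\in J$, evaluated on the inputs of an arbitrary client $w$.
The coordinate $c_t$ is constant on these inputs, and only $\theta_t$ can change along the edge.
The distances of the two endpoints from $c_t$ are consecutive integers $s$ and $s+1$.
Hence $\theta_t$ changes only if $a_j\le s<2a_j$, and then by $1/a_j$.
This holds for at most one level $j$.
On that level, \eqref{eq:fsigma} changes by at most $rA_j/(2a_j)=r\lambda/2$.
Each level has probability $1/q=\lambda^{-2}$, so the change has $\|\cdot\|_w$-norm at most $r/2$.
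Thus $f_\sigma\in\calA(r)$.

Let $\calE$ be the event that every client has at most $4m/q$ samples on every level.
On $\calE$, the same calculation gives $f_\sigma\in\Ahat(r)$ for all $\sigma$.
A binomial variable $B$ with parameters $(m,1/q)$ satisfies $\EE e^B\le e^{2m/q}$. Therefore
\begin{equation}\label{eq:bad}
P(\calE^c)\le Mq\,e^{-2m/q}.
\end{equation}

\emph{Step 3: excess risk.}
We use Assouad's method \cite{Tsybakov}.
Let $x$ be an input of client $v$ and let $t\in J$.
The band containing $v_t$ and $c_t$ is dyadic of length $b_t\le a_j$, so $v_t\in I_t$ and $\theta_t=1$.
The sign indexed by $(j,\xi,I_1,I_2)$ therefore governs exactly the samples of type $(j,\xi)$ at the $A_j^2/\lambda^{|J|}$ clients in $I_1\times I_2$.
Their expected number is $\nu_j$.
If $\sigma$ and $\sigma'$ differ only in this sign, the Kullback--Leibler divergence between the two laws of the full data set is
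$$
\nu_j\epsilon_j\log\frac{1+\epsilon_j}{1-\epsilon_j}\le\frac83\nu_j\epsilon_j^2=\frac16 .
$$
By Pinsker's inequality, their total variation distance is less than $1/2$.

Fix $v$ and an input $x$ of that client.
The amplitude
$$
\alpha=|f_\sigma^{(v)}(x)|=\frac{rA_j}2\prod_{t\notin J}\theta_t
$$
does not depend on $\sigma$.
According to the governing sign, a prediction $p\in\RR$ has conditional risk
$$
\frac{1\pm\epsilon_j}2|p-\alpha|+\frac{1\mp\epsilon_j}2|p+\alpha| .
$$
The minimum is $\alpha(1-\epsilon_j)$, attained at $p=\pm\alpha$.
So $f_\sigma$ is Bayes optimal.
The two conditional excess risks are nonnegative, and their sum is
$$
|p-\alpha|+|p+\alpha|-2\alpha(1-\epsilon_j)\ge2\alpha\epsilon_j .
$$
Pair each $\sigma$ with the vector obtained by flipping the governing sign, and integrate this inequality against the minimum of the two data laws.
It follows that, for uniform $\sigma$, any algorithm has expected excess risk at least $\alpha\epsilon_j/2$ at $(v,x)$.

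For $t\notin J$, the average of $\theta_t$ over $v_t\in[k]$ is at least $1/4$.
Thus the average of $\alpha$ over $v$ is at least $rA_j/32$.
Averaging also over the input and using \eqref{eq:params}, we obtain
\begin{equation}\label{eq:assouad}
\EE_\sigma\big[\EE L(\fhat)-L(f_\sigma)\big]\ge\frac1q\sum_{j=1}^q\frac{rA_j\epsilon_j}{64}
=\frac{r\lambda^{|J|/2}}{256}\sqrt{\frac{qd}m}\ge\frac R{6000}.
\end{equation}
This proves (i).

\emph{Step 4: generalization gap.}
On $\calE$, let $\fhat$ minimize $\Lhat$ among the families $f_{\sigma'}$.
Off $\calE$, let $\fhat=0$.
Then $\fhat\in\Ahat(r)$ always, and $\Lhat(\fhat)\le\Lhat(f_\sigma)+\mathbf 1_{\calE^c}$ for every $\sigma$. Hence
$$
\EE[L(\fhat)-\Lhat(\fhat)]\ge\EE L(\fhat)-L(f_\sigma)-P(\calE^c).
$$
Put $\zeta=mr^2\ge\log N\ge1$. Then
\begin{equation}\label{eq:Rlower}
R\ge\frac{r^2}{\sqrt\zeta}\ge\frac1{M\sqrt\zeta}.
\end{equation}
Also $q\le1+\log_2(1/r)\le1/r\le k$, so $m/q\ge\zeta$.
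By \eqref{eq:bad} and \eqref{eq:Rlower},
$$
P(\calE^c)\le M^{3/2}e^{-2\zeta}\le M^{5/2}e^{-\zeta}R\le M^{-47}R .
$$
Since $M\ge4$, (ii) follows from \eqref{eq:assouad}. \done

\section*{Appendix B: Proofs of the Upper Bounds}
We write $\mmse(S\mid G)=\EE|S-\EE[S\mid G]|^2$, and $I(\cdot\,;\cdot\mid\cdot)$ for conditional mutual information.
The lemmas used below are proved in Appendix~C.

\subsection*{Proof of Proposition~\ref{prop:width}}
Maximizing at each client separately gives $W(\rho)\le M\sqrt{2\log N}$, which settles $\rho\ge1$.
By rounding up and monotonicity of $\Psi$, we may assume $\rho\in\{1,\frac12,\dots,\frac1k\}$.

\emph{Step 1: one information budget for all scales.}
Let $f\in\calA(\rho)$ be the maximizer, with ties broken in a fixed order.
Put $X_v=\iota_vf^{(v)}$ and $X=(X_v)_{v\in V}$.
With independent standard Gaussian vectors $Z_i$, independent of $(g_v)$, define
$$
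s_i=\rho2^i\quad(i\ge0),\qquad Y_i=s_iX+Z_i\quad(i\ge1),\qquad G_i=(Y_1,\dots,Y_i),\qquad e_i=\frac{\mmse(X\mid G_i)}M .
$$
Here $G_0$ is trivial, and $e_i\le1$ for all $i$. Lemma~\ref{lem:width} gives
\begin{equation}\label{eq:Wsum}
W(\rho)\le3M\Big(\rho+\sum_{i\ge1}s_ie_i\Big).
\end{equation}
Let $h_{u,i}=I(f^{(u)};Y_i\mid G_{i-1})$.
By the chain rule, $\sum_ih_{u,i}\le\log N$ for each $u$.
Set $\omega(1)=k$ and $\omega(x)=1$ for $2\le x\le k$. Then
\begin{equation}\label{eq:budget}
h_i:=\frac1M\sum_{u\in V}\omega(u_1)\omega(u_2)h_{u,i}\qquad\text{satisfies}\qquad\sum_{i\ge1}h_i\le4\log N .
\end{equation}

\emph{Step 2: lengths at each accuracy.}
For a power of two $a\le b_t$, let $\Pi_{t,a}$ apply the projection of Lemma~\ref{lem:cos} within each band of axis $t$.
It acts on $X$ with the other grid coordinate held fixed.
Put $\beta_t(a)^2=M^{-1}\EE|X-\Pi_{t,a}X|^2$.
For an edge $(u,u')$ inside a tile, $|X_{u'}-X_u|=\|f^{(u')}-f^{(u)}\|_{u'}\le\rho$.
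There are at most $M$ such edges along each axis, so Lemma~\ref{lem:cos} yields
\begin{equation}\label{eq:energy}
\sum_a\frac{\beta_t(a)^2}{a^2}\le\frac{\rho^2}3 .
\end{equation}

For each integer $p\ge0$, define a deterministic length $a_t(p)\in[k]$ as follows.
\begin{itemize}
\item If $2^{-p}\ge\rho b_t$, call axis $t$ \emph{coarse} at $p$, and set $a_t(p)=2^{-p}/\rho$.
\item Otherwise call it \emph{fine}, and let $a_t(p)$ be the largest power of two $a\le b_t$ with $\beta_t(a)\le2^{-p}$. It exists because $\beta_t(1)=0$.
\end{itemize}
Put $\gamma_t(p)=2^{-p}/a_t(p)$.
Axis $t$ is coarse for at most $\Lambda_t=\Lambda_t(\rho)$ values of $p$, and at those values $\gamma_t(p)=\rho$.

The fine values with $a_t(p)=b_t$ contribute at most $\frac43\rho^2$ to $\sum_p\gamma_t(p)^2$, since they satisfy $2^{-p}<\rho b_t$.
The fine values with $a_t(p)=a<b_t$ satisfy $2^{-p}<\beta_t(2a)$, and contribute at most $\frac43\beta_t(2a)^2/a^2$.
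By \eqref{eq:energy},
$$
\sum_{p:\ t\text{ fine}}\gamma_t(p)^2\le\Big(\frac43+\frac{16}9\Big)\rho^2\le4\rho^2 .
$$
Split the values of $p$ according to which axes are coarse, and apply the Cauchy--Schwarz inequality to each part. This gives
\begin{equation}\label{eq:gamma}
\sum_{p\ge0}\gamma_1(p)\gamma_2(p)\le\rho^2\Big(\min(\Lambda_1,\Lambda_2)+2\sqrt{\Lambda_1}+2\sqrt{\Lambda_2}+4\Big)\le9\rho^2\Psi(\rho)^2 .
\end{equation}

\emph{Step 3: the estimation error.}
We claim that for all $i\ge1$ and $p\ge0$,
\begin{equation}\label{eq:key}
e_i\le28\cdot4^{-p}+\frac{16\,h_i}{s_i^2\,a_1(p)a_2(p)} .
\end{equation}
Write $\delta=2^{-p}$ and $a_t=a_t(p)$.
We give each axis a projection $K_t$ on $\RR^k$ and a partition of $[k]$ into intervals.
On a fine axis, take $K_t=\Pi_{t,a_t}$ and the partition into singletons.
On a coarse axis, take $K_t=\mathrm{Id}$, choose a residue modulo $a_t$, and start an interval at $1$ and at every integer with that residue.
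These intervals have length at most $a_t$.
For now the residues are fixed.

Let $K=K_1\otimes K_2$.
This is a product of two commuting orthogonal projections, each with mean squared error at most $M\delta^2$ on $X$. Hence
\begin{equation}\label{eq:bias}
\EE|X-KX|^2\le2M\delta^2 .
\end{equation}
Let $Q$ be a cell of the product partition, and let $u=u(Q)$ be its smallest element.
Any $v\in Q$ is reached from $u$ by an increasing path of at most $2\delta/\rho$ edges, all lying below $v$.
Since $f\in\calA(\rho)$,
\begin{equation}\label{eq:anchor}
|X_v-\iota_vf^{(u)}|=\|f^{(v)}-f^{(u)}\|_v\le2\delta .
\end{equation}

Put $S_Q=((KX)_v)_{v\in Q}$ and $Y_Q=((KY_i)_v/s_i)_{v\in Q}$.
The noise $Y_Q-S_Q$ is Gaussian and independent of $(f,G_{i-1})$.
Its covariance between sites $v$ and $v'$ is $s_i^{-2}K(v,v')\,\mathrm{Id}$.
Distinct sites of $Q$ differ only along coarse axes, where $K_t=\mathrm{Id}$.
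Thus the noise is isotropic, with variance $K(u,u)/s_i^2>0$.
Apply Lemma~\ref{lem:anchor} with $U=f^{(u)}$, $G=G_{i-1}$ and $\psi(U)=(\iota_vU)_{v\in Q}$.
Because $Y_Q$ is a function of $Y_i$, we get
$$
\mmse(S_Q\mid G_i)\le\frac{2K(u,u)}{s_i^2}\,h_{u,i}+\sum_{v\in Q}\EE|(KX)_v-\iota_vf^{(u)}|^2 .
$$
By \eqref{eq:bias} and \eqref{eq:anchor}, the last terms sum over all cells to at most $(\sqrt2+2)^2M\delta^2\le12M\delta^2$. Consequently,
$$
Me_i\le2\EE|X-KX|^2+2\,\mmse(KX\mid G_i)\le28M\delta^2+\frac4{s_i^2}\sum_QK(u(Q),u(Q))\,h_{u(Q),i}.
$$
Finally, average this inequality over independent uniform residues.
For each axis and each $x\in[k]$,
$$
P(x\text{ starts an interval})\cdot K_t(x,x)\le\frac{2\omega(x)}{a_t}.
$$
On a fine axis this is the diagonal bound of Lemma~\ref{lem:cos}.
On a coarse axis the probability is $1/a_t$ for $x>1$, and it is $1\le k/a_t$ for $x=1$.
The definition of $h_i$ now gives \eqref{eq:key}.

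\emph{Step 4: summation.}
For $i\ge1$ with $e_i>0$, let $p(i)$ be the integer $p$ such that
$$
56\cdot4^{-p}\le e_i<224\cdot4^{-p}.
$$
It is positive because $e_i\le1$.
At $p=p(i)$, inequality \eqref{eq:key} implies $s_i^24^{-p}\le h_i/(a_1(p)a_2(p))$, that is,
$$
s_i4^{-p}\le\sqrt{h_i\,\gamma_1(p)\gamma_2(p)} .
$$
As $h_i$ is bounded, each value $p$ is taken by finitely many indices $i$.
For each value that occurs, let $i_p$ be the largest such index.
The $s_i$ grow geometrically, so
$$
\sum_{i:\,p(i)=p}s_ie_i\le448\,s_{i_p}4^{-p}\le448\sqrt{h_{i_p}\gamma_1(p)\gamma_2(p)} .
$$
The indices $i_p$ are distinct.
The Cauchy--Schwarz inequality, \eqref{eq:budget} and \eqref{eq:gamma} therefore give
$$
\sum_{i\ge1}s_ie_i\le2688\,\rho\,\Psi(\rho)\sqrt{\log N}.
$$
Substituting in \eqref{eq:Wsum} completes the proof. \done

\subsection*{Proof of Theorem~\ref{thm:upper}}
We first compare empirical and population norms. Define
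$$
D_v=\max_{h\in\calF-\calF}\max\Big\{\|h\|_{v,m}^2-2\|h\|_v^2,\ \tfrac12\|h\|_v^2-\|h\|_{v,m}^2\Big\}\ge0 .
$$
A random variable $T\in[0,1]$ satisfies $\EE e^T\le e^{2\EE T}$ and $\EE e^{-T}\le e^{-\EE T/2}$.
Apply this to $T=h(x_i^{(v)})^2/4$, use independence, and sum over $h$. We obtain
\begin{equation}\label{eq:D}
\EE e^{mD_v/4}\le2N^2,\qquad\text{and hence}\qquad \EE D_v\le\frac{4\log(2N^2)}m .
\end{equation}
With probability at least $1-e^{-\tau}$, all $D_v$ are at most $4(\log(2MN^2)+\tau)/m$.
On this event, $\Ahat(r)\subset\calA(\dot r)$.

Let $\Phi$ be the maximum of $L-\Lhat$, or of $\Lhat-L$, over the deterministic set $\calA(\dot r)$.
Gaussian symmetrization gives
$$
\EE\Phi\le\frac{\sqrt{2\pi}}n\,\EE\max_{f\in\calA(\dot r)}\sum_{v,i}\xi_{v,i}\,\ell(f^{(v)},z_i^{(v)}),
$$
where the $\xi_{v,i}$ are independent standard Gaussians.
Condition on the data.
By Assumption~\ref{ass:loss}, the increment of this process between $f$ and $\tilde f$ has variance at most
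$$
m\sum_v\Big(2\|f^{(v)}-\tilde f^{(v)}\|_v^2+D_v\mathbf 1\{f^{(v)}\ne\tilde f^{(v)}\}\Big).
$$
This is exactly the increment variance of
$$
\sqrt{2m}\sum_v\langle g_v,\iota_vf^{(v)}\rangle+\sum_v\sqrt{mD_v/2}\;\xi'_{v,f^{(v)}},
$$
where $(\xi'_{v,h})_{v\in V,h\in\calF}$ are further independent standard Gaussians.
Propositions~\ref{prop:SF} and \ref{prop:width}, together with \eqref{eq:D}, yield
$$
\EE\Phi\le\frac{\sqrt{2\pi}}n\Big(\sqrt{2m}\,W(\dot r)+2M\sqrt{\log(2N^2)\log N}\Big)\le C\,\dot r\,\Psi(r)\sqrt{\frac{\log N}m}.
$$
Here we used $\Psi(\dot r)\le\Psi(r)$ and $\dot r^2\ge\log(2N^2)/m$.
Changing one sample changes $\Phi$ by at most $2/n$.
The bounded differences inequality gives $\Phi\le\EE\Phi+\sqrt{2\tau/n}$ with probability at least $1-e^{-\tau}$.
A union bound over the two choices of $\Phi$ and the norm comparison finishes the proof. \done

\subsection*{Proof of Corollary~\ref{cor:rate}}
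Both lower bounds follow from Theorem~\ref{thm:lower}.
Under \eqref{eq:range}, Theorem~\ref{thm:upper} at radius $5r$ bounds the gap by $CR(1+\sqrt\tau)$.
Here we use $M\le N$ and $n^{-1/2}\le rm^{-1/2}$.
Integrating the tail gives
$$
\EE\max_{f\in\Ahat(5r)}|L(f)-\Lhat(f)|\le CR,
$$
which includes the first upper bound.

Let $\fhat$ minimize $\Lhat$ over $\Ahat(5r)$, and let $f^*$ minimize $L$ over $\calA(r)$.
Both sets contain the constant families.
If $\max_vD_v\le23r^2$, then $f^*\in\Ahat(5r)$ and $\Lhat(\fhat)\le\Lhat(f^*)$.
With $\zeta=mr^2$ we have $M\le N\le e^\zeta$.
By \eqref{eq:D} and \eqref{eq:Rlower}, the complementary event has probability at most
$$
2MN^2e^{-23\zeta/4}\le2e^{-2\zeta}\le2R.
$$
Since $0\le\ell\le2$, it follows that $\EE\Lhat(\fhat)\le L(f^*)+4R$.
Hence $\EE L(\fhat)-L(f^*)\le CR$. \done

\section*{Appendix C: Auxiliary Lemmas}
\begin{Proposition}[Sudakov--Fernique inequality \cite{Vershynin}]\label{prop:SF}
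Let $(U_a)$ and $(U'_a)$ be centered Gaussian processes on a finite set, with $\EE(U_a-U_b)^2\le\EE(U'_a-U'_b)^2$ for all $a,b$.
Then $\EE\max_aU_a\le\EE\max_aU'_a$.
\end{Proposition}

\begin{Proposition}[I-MMSE formula \cite{GSV}]\label{prop:immse}
Let $S$ be a bounded random vector and $Z$ an independent standard Gaussian vector. For $T>0$,
$$
I(S;\sqrt TS+Z)=\frac12\int_0^T\mmse(S\mid\sqrt tS+Z)\,\mathrm dt .
$$
\end{Proposition}

The integrand is nonincreasing in $t$.
Let $Y=S+\eta Z$, where $\eta>0$ and $Z$ is independent of $(S,G)$.
Applying Proposition~\ref{prop:immse} conditionally on $G$, with $T=\eta^{-2}$, gives
\begin{equation}\label{eq:sandwich}
\mmse(S\mid G,Y)\le2\eta^2I(S;Y\mid G)\le\mmse(S\mid G).
\end{equation}

\begin{Lemma}\label{lem:anchor}
Let $S$ be bounded and $U$ finite-valued.
Let $Y=S+\eta Z$, where $\eta>0$ and $Z$ is standard Gaussian and independent of $(S,U,G)$.
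For every function $\psi$,
$$
\mmse(S\mid G,Y)\le2\eta^2I(U;Y\mid G)+\EE|S-\psi(U)|^2 .
$$
\end{Lemma}
\emph{Proof.}
The chain rule gives $I(S;Y\mid G)\le I(U;Y\mid G)+I(S;Y\mid G,U)$.
Apply the left inequality of \eqref{eq:sandwich} given $G$, and the right inequality given $(G,U)$.
Then use $\mmse(S\mid G,U)\le\EE|S-\psi(U)|^2$. \done

\begin{Lemma}[cf.\ \cite{Liu,Zadik}]\label{lem:width}
Let $g,Z_1,Z_2,\dots$ be independent standard Gaussian vectors in $\RR^D$, and let $X\in\RR^D$ be a bounded function of $g$.
For $\rho>0$, put $s_i=\rho2^i$, $Y_i=s_iX+Z_i$, $G_i=(Y_1,\dots,Y_i)$ and $\varepsilon_i=\mmse(X\mid G_i)$. Then
$$
\EE\langle g,X\rangle\le3\sum_{i\ge0}s_i\varepsilon_i .
$$
\end{Lemma}
\emph{Proof.}
Let $\mu_i=\EE[X\mid G_i]$ and $H_i=I(g;G_i)$.
By the chain rule and \eqref{eq:sandwich},
$$
H_i=\sum_{j=1}^iI(X;Y_j\mid G_{j-1})\le\frac12\sum_{j=1}^is_j^2\varepsilon_{j-1}.
$$
A law with mean $a$ has divergence at least $|a|^2/2$ from the standard Gaussian law.
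This follows from the variational formula for divergence, with test function $\langle a,\cdot\rangle$.
Therefore $\EE|\EE[g\mid G_i]|^2\le2H_i$.
Also $\EE|\mu_i-\mu_{i-1}|^2\le\varepsilon_{i-1}$.
Conditioning on $G_i$, we obtain
$$
\EE\langle g,\mu_i-\mu_{i-1}\rangle\le\sqrt{2H_i\varepsilon_{i-1}}\le\frac{H_i}{s_i}+\frac{s_i\varepsilon_{i-1}}2 .
$$
Now $\EE\langle g,\mu_0\rangle=0$, and $\mu_i\to X$ in $L^2$ because $\varepsilon_i\le D/s_i^2$.
Summing over $i\ge1$ and using $\sum_{i\ge j}s_i^{-1}=2/s_j$ gives
$$
\EE\langle g,X\rangle\le\frac32\sum_{j\ge1}s_j\varepsilon_{j-1}=3\sum_{i\ge0}s_i\varepsilon_i .
$$
\done

\begin{Lemma}\label{lem:cos}
Let $b$ be a power of two.
There are orthogonal projections $\Pi_a$ on $\RR^b$, indexed by $a\in\{1,2,4,\dots,b\}$, such that $\Pi_1=\mathrm{Id}$, $0<\Pi_a(x,x)\le2/a$, and
$$
\sum_a\frac{|y-\Pi_ay|^2}{a^2}\le\frac13\sum_{x=1}^{b-1}|y_{x+1}-y_x|^2
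$$
for every sequence $y=(y_1,\dots,y_b)$ of scalars or Euclidean vectors.
\end{Lemma}
\emph{Proof.}
The Laplacian of the path on $[b]$ has the orthonormal eigenbasis $\phi_0=b^{-1/2}$ and $\phi_j(x)=\sqrt{2/b}\cos(\pi j(x-\frac12)/b)$ for $1\le j<b$.
Its eigenvalues are $\lambda_j=4\sin^2(\pi j/(2b))\ge4j^2/b^2$.
Let $\Pi_a$ project onto the $\phi_j$ with $j<b/a$.
Its diagonal entries lie in $[1/b,2/a]$.
With $\hat y_j=\sum_x\phi_j(x)y_x$, the left-hand side of the claim equals
$$
\sum_{j\ge1}|\hat y_j|^2\sum_{a\ge b/j}a^{-2}\le\frac43\sum_{j\ge1}\frac{j^2}{b^2}|\hat y_j|^2\le\frac13\sum_j\lambda_j|\hat y_j|^2 .
$$
The last expression is the right-hand side. \done

\end{document}
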